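# Soft Voting over Undersampling Ratios: How Far from the Pareto Front?

Claude

*Autonomous unpublished manuscript*

## Highlights

- We determine exactly when soft voting over different undersampling ratios preserves Pareto optimality in per-class accuracy.
- With three or more classes, mixing the undersampling strategies of the MMSE framework never preserves it.
- We find the exact worst-case factor that can be lost on all classes at once.
- The product rule is the only additive combination rule that always avoids the loss.

## Abstract

A recent approach to multi-class imbalance trains base learners under different undersampling ratios and searches their soft-voting ensembles for optimal trade-offs between classes. We ask whether these ensembles lie on the true Pareto front when every base learner is statistically perfect. For two classes they always do. For $l\ge3$ classes we give a necessary and sufficient condition, which requires either a single sampling ratio or at least $l$ specially arranged ones. Under a full-support assumption, every other ensemble is strictly worse on every class than one competing classifier. This includes every ensemble that mixes the strategies of the Multi-class Multi-objective Selective Ensemble (MMSE) framework. If the training subsets have imbalance rate at most $R$, the worst-case factor lost on all classes at once is exactly $(R+R^{-1})/2$. For the MMSE strategies it is exactly $(R^{1/2}+R^{-1/2})/2$. We also find the exact worst-case additive loss for two sampling ratios, and prove that only the product rule, among additive rules, always stays on the front.

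**Keywords:** class-imbalanced learning, soft voting, Pareto optimality

## 1. Introduction

When the relative importance of the classes is unknown, a learning method should offer a range of optimal trade-offs. The MMSE framework of He et al. [8] pursues this goal economically. It trains base learners on subsets with different class proportions, combines selected learners by averaging their predicted probabilities, and returns the selections that no other selection dominates.

However, being undominated among ensembles is weaker than being undominated among classifiers. Suppose that each base learner outputs the exact posterior for its own training proportions. Each learner is then Pareto-optimal among all classifiers. *Is their soft vote still Pareto-optimal, and if not, how much does it lose?*

Take three classes and three instances, with indices modulo 3. Class $j$ puts probability $3/4$ on $x_j$ and $1/4$ on $x_{j-1}$. Train three perfect learners with class proportions
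$$1:9:81,\qquad 81:1:9,\qquad 9:81:1 .$$
At $x_j$ they give class $j+1$ the probabilities $3/4$, $3/4$ and $1/244$, in some order. The average exceeds $1/2$, so the ensemble predicts $j+1$, as in Condorcet's voting cycle. Its accuracy is **25% on every class**, although **75% on every class** is achievable.

We show that such a loss is typical, and we determine how large it can be. The contributions are the following.

- We characterize the Pareto-optimal soft-voting ensembles (Propositions 1 and 2). For $l\ge3$ and under a full-support assumption, the search space of MMSE contains at most $l$ Pareto-optimal classifiers, however many base learners are trained.
- We find the exact worst-case multiplicative loss, both for arbitrary sampling and for the MMSE strategies, and the exact additive loss for two sampling ratios (Propositions 3–5).
- We prove that Pareto optimality alone singles out the product rule among additive rules (Proposition 6).

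Section 2 reviews related work and Section 3 sets up the problem. Section 4 states and proves the results. Section 5 evaluates them numerically, and Section 6 concludes.

## 2. Related work

Undersampling ensembles differ in how they choose class proportions. EasyEnsemble [10] gives all subsets the same proportions. Random Balance [2] and its multi-class extension [11] randomize them, so that the learners specialize in different operating points. MMSE [8] varies the proportions and then selects learners. Its approximation guarantee compares the selected ensemble with other ensembles from the same pool, whereas we compare it with all classifiers.

The sum and product rules have often been compared. Kittler et al. [9] explain the robustness of the sum rule to estimation errors, and Tax et al. [14] report that the two rules differ mainly in multi-class problems. The closest result to our setting is due to Sanchez Aimar et al. [13]. They prove that a product of calibrated experts with different class priors is the Bayes rule for the geometric mean of those priors. The sufficiency of the product rule is therefore known. We add its necessity, together with the analysis of soft voting.

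In statistics, soft voting is called linear pooling. It does not commute with Bayesian updating (see [4]), which exposes it to Dutch-book arguments [12]. Genest [6] characterizes logarithmic pooling by this commutation property. Hamze Bajgiran and Owhadi [7] note that model averaging need not preserve Pareto optimality, and derive rules that average priors instead.

These results do not settle our question, because a classifier uses only the largest pooled probability. Commutation already fails for two classes, where soft voting loses nothing. To our knowledge, neither the optimal ensembles nor the size of the loss has been determined before.

## 3. The proposed approach

### 3.1. Problem description

Class $j\in\{1,\dots,l\}$ has density $p_j$ with respect to a common measure. Write $p=(p_1,\dots,p_l)$. For a possibly randomized classifier $h$, let $M_j(h)=\Pr(h(x)=j\mid y=j)$. We call $H$ *Pareto-optimal* if no $h$ satisfies $M(h)\ge M(H)$ coordinatewise with $M(h)\ne M(H)$. We measure the loss of $H$ by
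$$\rho(H)=\sup\{r:\ M(h)\ge rM(H)\text{ for some }h\},\qquad \delta(H)=\sup_h\min_j\,\big(M_j(h)-M_j(H)\big).$$
Both quantities count only what is lost on all classes simultaneously. Thus $\delta(H)>0$ means that a single classifier beats $H$ on every class.

For $\lambda\in(0,\infty)^l$, the rule $h_\lambda=\arg\max_j\lambda_jp_j$ maximizes $\langle\lambda,M(h)\rangle$, so it is Pareto-optimal.

**Definition 1 (Rich distribution).** A distribution is *rich* if $p(x)/\|p(x)\|_1$ falls in every nonempty open subset of the probability simplex with positive probability.

Gaussian classes with a common nonsingular covariance and affinely independent means are rich. On a rich distribution, non-proportional vectors $\lambda$ have different unique maximizers with positive probability. They therefore give different points of the front.

### 3.2. Soft voting with ideal base learners

Let $w_t\in(0,\infty)^l$ be the *count vector* of the $t$-th training subset, which lists its class sizes. Only its proportions matter. Random undersampling changes the priors and preserves the class densities [3], so the ideal base learner is
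$$f_t^{(j)}=\frac{w_{tj}p_j}{Z_t},\qquad Z_t=\langle w_t,p\rangle .$$
After merging identical learners, an ensemble consists of pairwise non-proportional vectors $w_1,\dots,w_m$ with weights $q_t>0$ summing to one. Soft voting predicts $H=\arg\max_jF^{(j)}$, with any fixed tie-breaking rule, where
$$F^{(j)}=\sum_tq_tf_t^{(j)}=p_jW_j,\qquad W_j=\sum_tq_t\frac{w_{tj}}{Z_t}.\tag{1}$$

**Definition 2 (Spread and order).** The *spread* of an ensemble is
$$\Delta=\max_{s,t,i,j}\log\frac{w_{ti}w_{sj}}{w_{tj}w_{si}} .$$
The ensemble is *ordered* if classes and learners can be indexed so that $w_{tk}/w_{sk}$ is nondecreasing in $k$ whenever $s<t$.

Every ensemble with $m=2$ is ordered. The "not minority" and "middle" strategies of MMSE [8, Section 5.1.3] choose a *cap* $c$ among the class sizes $n_1,\dots,n_l$ and keep $\min(n_j,c)$ instances of class $j$. For $c<c'$, the ratio $\min(n,c')/\min(n,c)$ is nondecreasing in $n$ and lies in $[1,c'/c]$. Hence all MMSE ensembles are ordered, with $\Delta\le\log R$, where $R=\max_j n_j/\min_j n_j$ is the imbalance rate.

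**Definition 3 (Pairwise neutrality).** Given $\lambda\in(0,\infty)^l$, let $v_t$ be the vector $(w_{tk}/\lambda_k)_k$ normalized to sum to one. An ensemble is *pairwise neutral* if, for some $\lambda$,
$$\sum_{t:\ v_{tk}=v_{sk}\text{ for all }k\ne i,j}q_t\,(v_{ti}-v_{tj})=0\qquad\text{for all }s\text{ and all }i\ne j.\tag{2}$$

In words, the learners that agree on all other classes must, on average, favor neither $i$ nor $j$. This always holds for $m=1$, with $\lambda=w_1$. It also always holds for $l=2$, where (2) is a single equation in $\lambda_1/\lambda_2$ that the intermediate value theorem solves.

### 3.3. Other combination rules

For a continuous, strictly increasing $g:(0,1)\to\mathbb R$, the *additive rule* generated by $g$ predicts $\arg\max_j\sum_tq_t\,g(f_t^{(j)})$. This family contains the power means of every real order. The choice $g=\log$ is the *product rule*. Its normalizers $Z_t$ cancel, so it equals $h_\lambda$ with $\lambda_j=\prod_tw_{tj}^{q_t}$ and is Pareto-optimal [6, 13].

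## 4. Theoretical analysis

### 4.1. Theoretical results

We first determine when soft voting stays on the front. All proofs are in Section 4.2.

**Proposition 1.** *A pairwise neutral ensemble is Pareto-optimal on every distribution. Any other ensemble has $\delta(H)>0$ on every rich distribution.*

Soft voting is therefore always safe for two classes. With more classes, the condition is restrictive.

**Proposition 2.** *Let $l\ge3$ and $m\ge2$.*

*(a) Pairwise neutrality requires $m\ge l$. For $m=l$, it holds if and only if the weights are equal and, up to scaling and indexing, each $w_t$ is one common vector with its $t$-th entry multiplied by one common factor $\gamma\neq1$.*

*(b) No ordered ensemble is pairwise neutral.*

**Corollary 1.** *Let $l\ge3$ and let the distribution be rich. Every MMSE ensemble containing two different caps has $\delta(H)>0$. Hence at most $l$ distinct classifiers in the search space are Pareto-optimal.*

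*Suppose also that $p/\|p\|_1$ has a Lebesgue density on the simplex, and that each trained learner in a pool of fixed size converges to its ideal version in $L^1$, in probability. Then there is $\varepsilon>0$ such that, with probability tending to one, every trained ensemble $\hat H$ containing two different caps has $\delta(\hat H)\ge\varepsilon$.*

Next we bound the loss. The bounds hold for every distribution and any number of classes.

**Proposition 3.** *We have $\rho(H)\le r$ and $\delta(H)\le(r-1)/(r+1)$ in each of the following cases.*

*(a) Every training subset has imbalance rate at most $R$, and $r=(R+R^{-1})/2$.*

*(b) The ensemble is ordered, and $r=\cosh(\Delta/2)$. For MMSE this is at most $(R^{1/2}+R^{-1/2})/2$.*

**Proposition 4.** *If $m=2$, then $\delta(H)\le4q_1q_2\tanh^2(\Delta/8)$.*

One construction shows that Proposition 4 and both bounds on $\rho$ are sharp.

**Proposition 5.** *Let $\Delta>0$ and $r=\cosh(\Delta/2)$, and suppose that*
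$$0<a<\tfrac12,\qquad a<b<\psi(a):=a\,\frac{a+r(1-a)}{ra+1-a}.$$
*There are a finitely supported distribution and two ideal learners with spread $\Delta$ such that:*

*(i) their equally weighted soft vote has accuracy $a$ on every class;*

*(ii) their equally weighted product rule has accuracy $b$ on every class;*

*(iii) every weighted soft vote of the two, including either learner alone, has accuracy at most $a$ on some class.*

*The learners can be taken to be two MMSE caps on data with imbalance rate $e^{\Delta}$. Alternatively, both training subsets can have imbalance rate $e^{\Delta/2}$. Moreover,*
$$\sup_a\frac{\psi(a)}a=\cosh\frac\Delta2,\qquad\max_a\big(\psi(a)-a\big)=\tanh^2\frac\Delta8 .$$

Table 1 collects the consequences.

**Table 1:** Exact suprema of the loss over all distributions and numbers of classes.

| Sampling | $\rho$, any number of ratios | $\delta$, two ratios |
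|---|---|---|
| Arbitrary subsets of imbalance rate $\le R$ | $\dfrac{R+R^{-1}}2$ | $\left(\dfrac{R^{1/2}-1}{R^{1/2}+1}\right)^2$ |
| MMSE on data of imbalance rate $R$ | $\dfrac{R^{1/2}+R^{-1/2}}2$ | $\left(\dfrac{R^{1/4}-1}{R^{1/4}+1}\right)^2$ |

**Remark 1.** Our construction approaches the suprema of $\rho$ with many classes and small accuracies. It approaches those of $\delta$ with accuracies bounded away from zero. For more than two ratios we do not obtain the exact supremum of $\delta$. Propositions 3 and 5 determine it within a factor of four, since $\tanh2u\le2\tanh u$.

Finally, the loss can be removed in only one way within the additive family.

**Proposition 6.** *Let $l\ge3$, and fix a rich distribution with positive densities. The additive rule generated by $g$ is Pareto-optimal for every equally weighted pair of ideal learners if and only if $g=c\log+c'$ for constants $c>0$ and $c'$.*

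**Remark 2.** Suppose $n_1<\dots<n_l$, and let $q_t\ge0$ be the weight of cap $n_t$. The product rule has
$$\log\frac{\lambda_{k+1}}{\lambda_k}=\Big(\sum_{t>k}q_t\Big)\log\frac{n_{k+1}}{n_k}.$$
On a rich distribution, different weight vectors therefore give different points of the true front. For $l\ge3$, soft voting with the same learners reaches only $l$ such points.

### 4.2. Proofs

#### 4.2.1. Proof of Proposition 1

We use the following form of the standard complete class argument [5], which is proved afterwards.

**Lemma 1.** *Let the distribution be rich. Let $H$ maximize scores $S_j(p)$ that are continuous on $(0,\infty)^l$ and invariant under scaling of $p$. If $\delta(H)=0$, there is a nonzero $\lambda\ge0$ such that $\lambda_ip_i=\max_k\lambda_kp_k$ at every $p\in(0,\infty)^l$ where $i$ is the unique maximizer of the scores.*

*Proof of Proposition 1.* Given $\lambda>0$, put $u_k=\lambda_kp_k$, so that $f_t^{(k)}=v_{tk}u_k/\langle v_t,u\rangle$. When $u_i=u_j=1$,
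$$F^{(i)}-F^{(j)}=\sum_t\frac{q_t(v_{ti}-v_{tj})}{L_t(u)},\qquad L_t(u)=v_{ti}+v_{tj}+\sum_{k\ne i,j}v_{tk}u_k.\tag{3}$$
The coefficients of each $L_t$ sum to one. Thus $L_s$ and $L_t$ are proportional only if they are equal, and they are equal exactly when $v_s$ and $v_t$ agree outside $\{i,j\}$. Grouping equal denominators turns (3) into $\sum_LC_L/L$, where the numbers $C_L$ are the sums in (2).

Suppose that (2) holds and that $u_i<u_j$. Scale $u$ so that $u_j=1$. The difference $F^{(i)}-F^{(j)}$ is strictly increasing in $u_i$ and vanishes at $u_i=1$, so it is negative. Hence $H$ always maximizes $\lambda_kp_k$ and is Pareto-optimal.

Conversely, suppose that $\delta(H)=0$ on a rich distribution. We must prove neutrality, so we may assume $l\ge3$. Take $\lambda$ from Lemma 1. Near the $i$-th vertex of the simplex, $i$ uniquely maximizes $F$. Therefore $\lambda_i>0$ for every $i$.

Let $u_i=u_j=1$, and let the other coordinates be positive and small enough that $F^{(i)}$ and $F^{(j)}$ exceed all other scores. If $F^{(i)}>F^{(j)}$, a slight increase of $u_j$ leaves $i$ the unique maximizer while $u_i<u_j$. This contradicts Lemma 1. The reverse inequality is excluded in the same way.

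Thus $\sum_LC_L/L=0$ on an open set, and the polynomial $\sum_LC_L\prod_{L'\ne L}L'$ vanishes identically on $\mathbb R^{l-2}$. The zero sets of the functions $L$ are distinct affine hyperplanes. Evaluating at a point that lies only on the hyperplane of $L$ gives $C_L=0$. This is (2). □

*Proof of Lemma 1.* The set of vectors $M(h)$ is convex and disjoint from $M(H)+(0,\infty)^l$. Separation gives a nonzero $\lambda\ge0$ for which $H$ maximizes $\langle\lambda,M(h)\rangle$. Hence $\lambda_Hp_H=\max_k\lambda_kp_k$ almost everywhere. The normalized vectors $p$ at which $i$ is the unique maximizer of the scores but $\lambda_ip_i<\max_k\lambda_kp_k$ form an open set of probability zero. By richness, this set is empty. □

#### 4.2.2. Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* Assume (2). If $v_{si}\ne v_{sj}$, the corresponding sum must contain a term of the opposite sign. So $v_s$ has a *partner* $v_t$ that differs from it in exactly the coordinates $i$ and $j$, with $v_{ti}-v_{tj}$ opposite in sign to $v_{si}-v_{sj}$. Different pairs $\{i,j\}$ have different partners. Also, a nonconstant vector has at least $l-1$ pairs of unequal coordinates, with equality only when $l-1$ of its coordinates coincide.

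(a) The vectors $v_t$ are distinct, so one of them is nonconstant. Counting it and its partners gives $m\ge l$.

If $m=l$, every nonconstant $v_t$ has $l-1$ equal coordinates. Relabel so that one of them is $(\alpha,\beta,\dots,\beta)$. In its partner for $\{1,j\}$, the $j$-th coordinate differs both from $\beta$ and from the first coordinate. The remaining coordinates must then coincide, and they equal $\beta$ because $l\ge3$. The $j$-th coordinate is therefore $\alpha$. So the $v_t$ are the $l$ permutations of $(\alpha,\beta,\dots,\beta)$, and (2) forces equal weights. Conversely, this family satisfies (2), as exchanging coordinates $i$ and $j$ shows.

(b) Index the ensemble as in Definition 2. The ratio $v_{tk}/v_{1k}$ is nondecreasing in $k$. For a partner of $v_1$, this ratio is below 1 in one coordinate, above 1 in one coordinate, and equal to 1 elsewhere. The two exceptional coordinates must be $1$ and $l$. Hence $v_1$ has at most one unequal pair. Since $l-1\ge2$, it is constant. The same argument shows that $v_m$ is constant. Then $v_1=v_m$, a contradiction. □

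*Proof of Corollary 1.* Different caps give non-proportional count vectors, and there are at most $l$ caps. The first part now follows from Propositions 1 and 2(b).

For the second part, each $F^{(i)}-F^{(j)}$ is a nonzero rational function on the simplex, so ties have probability zero. Convergence of the learners then gives $M(\hat H)\to M(H)$ in probability. There are finitely many selections, so we can take $\varepsilon$ to be half the smallest $\delta(H)$ among those containing two different caps. □

#### 4.2.3. Proof of Proposition 3

**Lemma 2.** *Let $\lambda\in(0,\infty)^l$. If $\lambda_jp_j\le r\lambda_Hp_H$ for all $x$ and $j$, then $\rho(H)\le r$ and $\delta(H)\le(r-1)/(r+1)$. If $\lambda_jp_j-\lambda_Hp_H\le d\langle\lambda,p\rangle$ for all $x$ and $j$, then $\delta(H)\le d$.*

*Proof of Proposition 3.* By (1), $H(x)=i$ implies $p_jW_j\le p_iW_i$. By Lemma 2, it suffices to find $\lambda$, independent of $x$, such that
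$$W_i/W_j\le r\,\lambda_i/\lambda_j\qquad\text{for all }i,j.\tag{4}$$
Write $\mathbb E$ for the average over $t$ with weights $q_t$, and omit the index $t$ inside it.

(a) Scale each $w_t$ into $[1,R]^l$ and scale $p$ to sum to one, so that $Z_t\in[1,R]$. Put $Y_t=1/Z_t$, $\sigma=(\mathbb EY^2)^{1/2}$ and $\lambda_k=(\mathbb Ew_k^2)^{1/2}$. The Cauchy–Schwarz inequality gives $W_i\le\lambda_i\sigma$.

For a lower bound we use the argument of Diaz and Metcalf [1]. Since $Y_t\le w_{tj}\le R^2Y_t$, we have $(R^2Y_t-w_{tj})(w_{tj}-Y_t)\ge0$. Averaging gives
$$(R^2+1)W_j\ge\lambda_j^2+R^2\sigma^2\ge2R\lambda_j\sigma .$$
Dividing the two bounds proves (4).

(b) Index the ensemble as in Definition 2, scale so that $w_{t1}=1$, and put $c_t=w_{tl}$. As functions of $t$, the quantities $w_{tk}$ and $Z_t$ are nondecreasing, while $w_{tk}/c_t$ and $Z_t/c_t$ are nonincreasing. Also $c_m/c_1\le e^\Delta$. Define
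$$A_k=\mathbb Ew_k,\qquad B_k=\mathbb E[w_k/c],\qquad\lambda_k=\sqrt{A_kB_k}.$$
We use Chebyshev's inequality that oppositely monotone functions have nonpositive covariance.

If $i>j$, apply it to $w_{ti}/w_{tj}$ and $1/Z_t$, with weights proportional to $q_tw_{tj}$. This gives $W_i/W_j\le A_i/A_j$.

If $i<j$, apply it to $w_{ti}/w_{tj}$ and $c_t/Z_t$, with weights proportional to $q_tw_{tj}/c_t$. This gives $W_i/W_j\le B_i/B_j$.

With the weights $q_t$, it gives $B_k\le A_k\mathbb E[1/c]$ and $A_k\le B_k\mathbb Ec$. So every $A_k/B_k$ lies between $1/\mathbb E[1/c]$ and $\mathbb Ec$. Consequently,
$$\max\Big\{\frac{A_i}{A_j},\frac{B_i}{B_j}\Big\}\le\frac{\lambda_i}{\lambda_j}\sqrt{\mathbb Ec\;\mathbb E[1/c]}\le\frac{\lambda_i}{\lambda_j}\cosh\frac\Delta2 .$$
The last step is the Kantorovich inequality $\mathbb Ec\,\mathbb E[1/c]\le(c_1+c_m)^2/(4c_1c_m)$; see [1]. This proves (4). □

*Proof of Lemma 2.* Integrating the second hypothesis gives $\langle\lambda,M(h)-M(H)\rangle\le d\sum_k\lambda_k$ for every $h$, so $\delta(H)\le d$.

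Integrating the first gives $\langle\lambda,M(h)\rangle\le r\langle\lambda,M(H)\rangle$ for every $h$. In particular $\langle\lambda,M(H)\rangle>0$, and $\rho(H)\le r$ follows. For $j\ne H(x)$, the first hypothesis can be rewritten as
$$\lambda_jp_j-\lambda_Hp_H\le\frac{r-1}{r+1}(\lambda_jp_j+\lambda_Hp_H).$$
So it implies the second with $d=(r-1)/(r+1)$. □

#### 4.2.4. Proof of Proposition 4

*Proof.* Write $q_1-q_2=\tanh\theta$, so that $4q_1q_2=1/\cosh^2\theta$. Let $d_+,d_->0$ satisfy $d_++d_-=\Delta/4$. They will be chosen at the end.

The numbers $\xi_k=\frac12\log(w_{1k}/w_{2k})$ span an interval of length $\Delta/2$. Rescale $w_1$ so that this interval is $[\theta-2d_-,\theta+2d_+]$. With $\lambda=(w_1+w_2)/2$ and $a_k=\tanh\xi_k$, we have
$$w_{1k}=\lambda_k(1+a_k),\qquad w_{2k}=\lambda_k(1-a_k).$$
Fix $x$ and put $\alpha_k=\lambda_kp_k/\langle\lambda,p\rangle$. Define $u$ by $\bar a:=\sum_k\alpha_ka_k=\tanh(\theta+u)$. Then
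$$F^{(k)}=\alpha_k\Big(q_1\frac{1+a_k}{1+\bar a}+q_2\frac{1-a_k}{1-\bar a}\Big)=\frac{1-\bar a\tanh\theta}{1-\bar a^2}\;\alpha_k(1-a_k\tanh u).$$
Let $i=H(x)$, and suppose that $D=\alpha_j-\alpha_i>0$. The inequality $F^{(i)}\ge F^{(j)}$ gives
$$D\le(\alpha_ja_j-\alpha_ia_i)\tanh u,$$
so $u\ne0$. Suppose first that $u>0$. Put $v=2d_+-u\ge0$ and $A=\tanh(\theta+2d_+)$. Since every $a_k\le A$,
$$\alpha_ja_j-\alpha_ia_i=2\alpha_ja_j+\sum_{k\ne i,j}\alpha_ka_k-\bar a\le(1+D)A-\bar a .$$
Solving for $D$ and using the addition formulas, we obtain
$$\begin{aligned}D&\le\frac{(A-\bar a)\tanh u}{1-A\tanh u}=\frac{\sinh u\,\sinh v}{\cosh(\theta+u)\cosh(\theta+v)}\\&=\frac{\cosh2d_+-\cosh(u-v)}{\cosh(2\theta+2d_+)+\cosh(u-v)}\le\frac{\sinh^2d_+}{\cosh^2(\theta+d_+)} .\end{aligned}$$
If $u<0$, exchanging the two learners gives $D\le\sinh^2d_-/\cosh^2(\theta-d_-)$.

These two bounds equal $Q_+^{-2}$ and $Q_-^{-2}$, where $Q_\pm=\cosh\theta\coth d_\pm\pm\sinh\theta$. Since $Q_\pm\to\infty$ as $d_\pm\to0$, we can choose $d_\pm$ so that $Q_+=Q_-$. This choice does not depend on $x$. By convexity of $\coth$, the common value is
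$$\tfrac12\cosh\theta\,(\coth d_++\coth d_-)\ge\cosh\theta\,\coth(\Delta/8).$$
Thus $D\le4q_1q_2\tanh^2(\Delta/8)$, and Lemma 2 completes the proof. □

#### 4.2.5. Proof of Proposition 5

*Proof.* Put $K=e^{\Delta/2}$, so that $r=(K+K^{-1})/2$. Since $a<1/2$, we have $\psi(a)<1-a$, and hence $a+b<1$.

*The learners.* Split the classes into groups $\mathcal A$ and $\mathcal B$. Both count vectors equal 1 on $\mathcal A$. On $\mathcal B$, the first equals $\nu/K$ and the second equals $\nu K$. The spread is $\Delta$. For $\nu=K$, these are the two caps for class sizes in the ratio $1:e^\Delta$. For $\nu=1$, both subsets have imbalance rate $K$.

*The distribution.* The instances are the ordered pairs $(j,i)$ of classes from different groups. At $(j,i)$, set $\alpha_j=b$ and $\alpha_i=a$, and divide $1-a-b$ equally among the other classes in the group of $j$. All remaining $\alpha_k$ are zero. Let $N_k$ be the size of the group not containing $k$, and set $p_k=\alpha_k/N_k$.

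Class $k$ has mass $b$ on the instances $(k,\cdot)$, mass $a$ on the instances $(\cdot,k)$, and mass $1-a-b$ elsewhere. So $p_k$ is a probability distribution. Take both groups large enough that each share of $1-a-b$ is smaller than $b$. At $(j,i)$, only $j$ or $i$ can then win.

*The predictions.* Suppose first that $|\mathcal A|/|\mathcal B|=\nu$. Each learner multiplies $\alpha$ by $K$ on one group and normalizes, and the two learners favor different groups. At $(j,i)$, the difference $f^{(i)}-f^{(j)}$ equals
$$\frac{Ka-b}{Ka+1-a}\qquad\text{and}\qquad\frac{a-Kb}{a+K(1-a)}\tag{5}$$
for the learners favoring the groups of $i$ and $j$, respectively. The second number is negative. Clearing denominators shows that their sum is positive exactly when $b<\psi(a)$. So the soft vote predicts $i$, which proves (i). The product rule maximizes $\alpha$ and predicts $j$, which proves (ii).

Under any weights, one learner has weight at least $1/2$, say the one favoring $\mathcal B$. By (5), every instance $(j,i)$ with $j\in\mathcal A$ is then assigned to $i\in\mathcal B$. A class in $\mathcal A$ has total mass $a$ on the other instances, which proves (iii).

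The comparisons between $i$ and $j$ are strict, and they depend on the group sizes only through $|\mathcal A|/|\mathcal B|$, continuously. So it suffices that this ratio be close to $\nu$. This covers irrational $\nu$.

*The extremal values.* We have $\psi(a)/a\le r$, and $\psi(a)/a\to r$ as $a\to0$. Also
$$\psi(a)-a=\frac{(r-1)a(1-2a)}{1+(r-1)a}.$$
Put $\kappa=\cosh(\Delta/4)$, so that $r=2\kappa^2-1$. At $a=1/(2\kappa+2)$, the right side equals $(\kappa-1)/(\kappa+1)=\tanh^2(\Delta/8)$. By Proposition 4, no larger value is possible. □

#### 4.2.6. Proof of Proposition 6

*Proof.* Sufficiency was noted in Section 3.3. For necessity, fix $a\in(0,1)$, $b=1-a$ and $\gamma>0$. Take
$$w_1=(1,\dots,1),\qquad w_2=(b/a,\ a/b,\ \gamma,\dots,\gamma).$$
Let $S_k=g(f_1^{(k)})+g(f_2^{(k)})$, and take $\lambda$ from Lemma 1.

Consider $p=(a',b,z,\dots,z)$. As $z\to0$, both learners rank classes 1 and 2 above all others. The limit of $S_1-S_2$ is strictly increasing in $a'$ and vanishes at $a'=a$. So, for small $z$, class 1 wins if $a'>a$ and class 2 wins if $a'<a$. Lemma 1 gives $\lambda_1,\lambda_2>0$ and, on letting $a'\to a$ from both sides, $\lambda_1a=\lambda_2b$.

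Now let $a'=a$, and take any $z>0$ with $\max(z,\gamma z)<\min(a,b)$. The learners output
$$\sigma_1(a,b,z,\dots,z)\qquad\text{and}\qquad\sigma_2(b,a,\gamma z,\dots,\gamma z),$$
where $\sigma_1=1/(1+(l-2)z)$ and $\sigma_2=1/(1+(l-2)\gamma z)$. Classes 1 and 2 still have the two largest scores. If $S_1\ne S_2$, a small change of $a'$ would contradict Lemma 1. Hence
$$g(\sigma_1a)-g(\sigma_1b)=g(\sigma_2a)-g(\sigma_2b).$$
By varying $z$ and $\gamma$, we obtain this identity for all $\sigma_1,\sigma_2<1$ with $1-\sigma_t<\sigma_t\min(a,b)$. Since $a$ is arbitrary, $g(\alpha)-g(\beta)$ depends only on $\alpha/\beta$ on the open set
$$\Omega=\{(\alpha,\beta):\ 0<1-\alpha-\beta<\min(\alpha,\beta)\}.$$

Every $\alpha_0\in(0,1)$ has some $\beta_0$ with $(\alpha_0,\beta_0)\in\Omega$. Put $\varphi=g\circ\exp$. For $\xi$ near $\log\alpha_0$ and small $\eta$,
$$\varphi(\xi+\eta)-\varphi(\xi)=\varphi(\log\beta_0+\eta)-\varphi(\log\beta_0).$$
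The right side does not depend on $\xi$, so locally $\varphi(\xi+\eta)+\varphi(\xi-\eta)=2\varphi(\xi)$. Being continuous, $\varphi$ is locally affine, and hence affine on $(-\infty,0)$. Its slope is positive because $g$ is strictly increasing. □

## 5. Numerical illustration

Table 2 evaluates the MMSE formulas at four imbalance rates reported in [8]. The entries are worst cases over all problems with the given rate. They are not measurements on the datasets of [8].

**Table 2:** Worst-case loss under the MMSE strategies.

| Imbalance rate $R$ | 5.1 | 16 | 26 | 34.5 |
|---|---|---|---|---|
| Factor $\rho$ | 1.35 | 2.13 | 2.65 | 3.02 |
| Additive loss $\delta$, two caps | 0.040 | 0.111 | 0.149 | 0.173 |

Substantial losses occur in problems of moderate size. In the construction of Proposition 5, take 15 small classes and 3 classes that are 25 times larger, so that $K=\nu=5$. With $a=1/5$ and $b=1/3$, the two numbers in (5) are $10/27$ and $-22/63$, and their sum is positive. Soft voting has accuracy $1/5$ on all 18 classes, and no selection achieves a better worst-class accuracy. The product of the same two learners has accuracy $1/3$ on all 18.

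## 6. Conclusion

Soft voting over different undersampling ratios is harmless for two classes. With more classes, it preserves Pareto optimality on rich distributions only under pairwise neutrality, which mixtures of the MMSE strategies never satisfy. The resulting loss persists with unlimited data, and Table 1 gives its exact worst cases. Among additive rules, only the product rule always removes it.

Our results isolate the bias of the combination rule. With finite samples, averaging also reduces estimation error [9], so they do not contradict the empirical gains reported in [8]. Two questions remain open. One is the sample size at which the bias begins to outweigh this benefit. The other is whether $\delta(H)\le\tanh^2(\Delta/8)$ holds for ordered ensembles with more than two ratios.
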